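\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Oh}{\widehat{O}}

\title{How Large Can the Quantum Speedup Be\\ for Linear Regression with a Norm Constraint?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and de Wolf showed that, in terms of the dimension $d$, quantum algorithms give a quadratic speedup for least-squares regression over the $\ell_1$-ball (Lasso) and none over the $\ell_2$-ball (Ridge). We ask how large the speedup can be for other norms. For data with bounded entries we show that the answer is \emph{cubic}: no norm allows more, and for every $\delta>0$ there are norms for which $O(d^{1/3+\delta})$ quantum queries suffice at constant error while $\Omega(d^{1-\delta})$ classical queries are needed. For the group Lasso of Yuan and Lin the largest exponent is exactly $5/2$, and it is attained in running time by an explicit, well-conditioned norm. If the data points are only assumed to lie in the dual unit ball, then the speedup is still at most cubic, and the largest exponent among sign-invariant norms is exactly $8/3$. All our algorithms work for arbitrary normalized data and output a classical vector of coefficients.
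\end{abstract}

\section{Introduction}

\subsection{Linear regression with a general norm constraint}

Fix a norm $\|\cdot\|$ on $\R^d$, with unit ball $K$ and dual norm $\|x\|_*=\max_{\theta\in K}\ip{\theta}{x}$. A sample set $S$ consists of $N$ points $(x_i,y_i)\in\R^d\times[-1,1]$, and we can query the $y_i$ and the entries of the matrix $X$ with rows $x_i$. The task is to output an \emph{$\eps$-minimizer}: a vector $\theta\in K$ whose loss
\[
L_S(\theta)=\frac1N\sum_{i=1}^N(\ip{\theta}{x_i}-y_i)^2
\]
is within $\eps$ of the minimum over $K$. The norm expresses what kind of solution one expects. For example, the \emph{group Lasso} of Yuan and Lin~\cite{YL06} partitions the coordinates into groups, so that $\theta=(\theta^1,\ldots,\theta^P)$, and uses
\begin{equation}\label{eq:group}
\|\theta\|=\sum_{s=1}^P\sqrt{(\theta^s)^TM_s\theta^s}
\end{equation}
for positive definite matrices $M_s$. This favors solutions that use few groups.

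An additive error only makes sense for normalized data. We consider two normalizations, both of which keep all predictions $\ip{\theta}{x_i}$ in $[-1,1]$.
\begin{itemize}
\item \emph{Bounded entries}: $x_i\in[-1,1]^d$, and $K$ is contained in the unit $\ell_1$-ball $B_1^d$. We write $Q^\infty_\eps(K)$ and $R^\infty_\eps(K)$ for the quantum and randomized query complexities.
\item \emph{Bounded dual norm}: $\|x_i\|_*\le1$, and $K$ is arbitrary. We write $Q^*_\eps(K)$ and $R^*_\eps(K)$.
\end{itemize}
These are worst-case complexities over all $N$ and all normalized sample sets. For Lasso the two normalizations coincide.

Chen and de Wolf~\cite{CW21} settled the dependence on $d$ for two norms. For small constant $\eps$, Lasso takes about $\sqrt d$ quantum queries and about $d$ classical ones, while Ridge takes about $d$ of either kind. (They treat Ridge with bounded dual norm, but their hard instances have bounded entries after rescaling by $\sqrt d$.) The speedup for Lasso comes from a Grover-type search for the best coordinate. Since the problem is convex, the data carry no structural promise, and the answer must be written down classically, one might expect that nothing better is possible. Is Lasso the best case? If not, how large can the speedup be?

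\subsection{Our results}

We measure a speedup by the exponent that relates the two complexities, ignoring factors polynomial in $\log d$ and $1/\eps$. Throughout, $d\ge4$ and $\eps\in(0,1/2)$.

\begin{definition}\label{def:exp}
Under a given normalization, a class of norms has \emph{speedup exponent} $\alpha$ if:
\begin{enumerate}
\item[(a)] There is a constant $C$ such that for every $K$ in the class and every $\eps$,
\[
R_\eps(K)\le(Q_{\eps'}(K)+1)^\alpha\cdot\big((\log d)/\eps\big)^C,\qquad\text{where }\eps'=(\eps/\log d)^C.
\]
\item[(b)] There is a constant $\eps_0>0$ such that for every $\delta>0$ the class contains a family of norms of unbounded dimension which, for some $T=d^{\Omega(1)}$, satisfy $Q_\eps(K)\le T\cdot\mathrm{poly}(\log d,1/\eps)$ for all $\eps$, and $R_{\eps_0}(K)=\Omega(T^{\alpha-\delta})$.
\end{enumerate}
\end{definition}

A norm is \emph{unconditional} if it is invariant under changing signs of coordinates.

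\begin{theorem}\label{thm:main}
The speedup exponents are as in Table~\ref{tab}. In its last row, (a) holds with $\alpha=3$ and (b) holds with $\alpha=8/3$.
\end{theorem}

\begin{table}[hbt]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|c|l|}
\hline
\textbf{Data}&\textbf{Class of norms}&\textbf{Exponent}&\textbf{Quantum vs classical}\\\hline
Bounded&ellipsoids&$1$&$d$ vs $d$ (Ridge~\cite{CW21})\\
entries&polytopes with $\mathrm{poly}(d)$ vertices&$2$&$\sqrt d$ vs $d$ (Lasso~\cite{CW21})\\
&group Lasso&$5/2$&$d^{1/3}$ vs $d^{5/6}$\\
&unconditional norms, or all norms&$3$&$d^{1/3+\delta}$ vs $d^{1-\delta}$\\\hline
Bounded&unconditional norms&$8/3$&$d^{1/2+\delta}$ vs $d^{4/3-\delta}$\\
dual norm&all norms&in $[8/3,3]$&\\\hline
\end{tabular}
\caption{Speedup exponents, with examples that attain them. Logarithmic factors are omitted. The two cited examples are known; everything else is proved here.}\label{tab}
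\end{table}

Part (b) of Theorem~\ref{thm:main} follows from the quantum algorithms of Section~\ref{sec:alg} and the classical lower bounds of Section~\ref{sec:lower}. Part (a) is proved in Section~\ref{sec:sim}.

\subsubsection{Speedups beyond quadratic}

Our norms have $P=\ell^2$ blocks of $\ell$ coordinates each. A step of the Frank-Wolfe algorithm has to find the block in which the gradient has the largest dual norm. A quantum algorithm can search for that block and then read it, using about $\sqrt P=\ell$ norm estimates and $\ell$ further queries. We choose the norm inside a block so that it is cheap to estimate quantumly but costs $b$ classical queries. A classical algorithm then pays $Pb$.

An ellipsoid built from the Hadamard matrix gives $b\approx\sqrt\ell$, and hence the exponent $5/2$ for group Lasso. Reaching $b\approx\ell$ is harder. Problems with such a large quantum advantage come with a promise, whereas we need a \emph{convex} function that can be estimated on \emph{every} input. We build one from a Reed-Muller code. It equals an easy baseline norm, except on vectors that decode to a codeword. The same norm gives the exponent $8/3$ under the second normalization, where the codeword can be scattered over many data points.

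\subsubsection{Limits on the speedup}

For bounded entries, a $T$-query quantum algorithm forces two geometric properties on $K$. Up to small error, all vectors in $K$ are dominated by a single measure of mass $O(T^2)$, and $K$ is the convex hull of about $d^T$ points. Importance sampling then solves the problem with about $T^2\cdot T$ classical queries. For group Lasso the second property bounds the effective rank of every group, which saves a factor $\sqrt T$. For bounded dual norm we show that $d=O(T^2)$ and that about $T$ data points suffice, or about $T^{2/3}$ if the norm is unconditional.

\subsection{Related work}

The closest work is~\cite{CW21}. We use its query model, its combination of Frank-Wolfe with approximate maximum-finding, and the embedding argument of its classical lower bound. Later quantum regression algorithms with classical output include those for the Lasso path~\cite{DLP23} and for sparsifying tall instances~\cite{LJ25}; their speedups are quadratic in the number of columns or rows. He and Lui~\cite{HL25} give quantum Frank-Wolfe algorithms for more general constraints, including latent group norms, when the objective is given by a value oracle. We know of no earlier super-quadratic separation for the problem studied here, and of no earlier bound on the speedup that covers all norms.

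Larger gaps are known when the solution need not be written down. Chakrabarti, Herman, Kim, and Ozgul~\cite{CHKO26} use Fourier sampling to prove a tight quartic gap between quantum and dequantized algorithms for \emph{sampling a coordinate} from the solution of a least-squares or Ridge problem. Their input and output models differ from ours.

Servedio and Gortler~\cite{SG04} proved a cubic relation between quantum and classical exact learning, which Arunachalam, Gilani, and Mande~\cite{AGM26} recently showed to be tight. Our cubic upper bound has the same shape, a search bound times an information bound, though here there is no concept class and we have to extract both quantities from $K$. The exponents $5/2$ and $3$ also arise from combining Forrelation-type problems with Grover search in the cheat-sheet functions of Aaronson, Ben-David, and Kothari~\cite{ABK16}. We use the query separations of~\cite{AA18,BS21,SSW21} as black boxes. Using codes to separate quantum from classical property testing goes back to~\cite{BFNR08}, and simulating queries to a low-degree extension by communication is due to Aaronson and Wigderson~\cite{AW09}.

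\section{Preliminaries}

We use $\eta\in(0,1/2)$ for an auxiliary accuracy. The notation $\Oh(\cdot)$ hides factors polynomial in $\log d$, $1/\eps$ and $1/\eta$, and $\tilde\Omega(\cdot)$ hides polylogarithmic factors. An \emph{$\eta$-maximizer} for $x\in\R^d$ is an $a\in K$ with $\ip ax\ge\|x\|_*-\eta$. A row is \emph{admissible} if it satisfies the normalization under discussion; in both cases this implies $\|x_i\|_*\le1$. The dual of an unconditional norm is unconditional, and such norms are monotone in the absolute values of the coordinates.

\subsection{Computational model and quantum subroutines}

The norm is known to the algorithm. A query returns one entry, and as in~\cite{CW21} we ignore rounding errors. Computation between queries is free unless we speak of time. Algorithms succeed with probability at least $9/10$, and we may assume that they always output an element of $K$.

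\begin{theorem}\label{thm:tools}
There are bounded-error quantum algorithms for the following tasks.
\begin{enumerate}
\item[(a)] \cite{BHMT02} Estimate the acceptance probability $a$ of a quantum procedure within $O(\sqrt a/k+1/k^2)$, and hence $\sqrt a$ within $O(1/k)$, using the procedure and its inverse $k$ times. In particular, count the marked items among $n$ with relative error $\rho$, using $O(\sqrt n/\rho)$ queries.
\item[(b)] \cite{BBHT98} If at least $u$ of $n$ items are marked, return a uniformly random marked item using $O(\sqrt{n/u})$ queries. Without this assumption, list all marked items or report that there are more than $u$, using $O(\sqrt{nu})$ queries.
\item[(c)] \cite[Theorem~2.4]{CW21} Given a procedure that on input $s\in[P]$ estimates a number $v_s$ within $\eta$ with bounded error, find $s$ with $v_s\ge\max_tv_t-2\eta$, using $\sqrt P\,\mathrm{polylog}(P)$ calls and other gates.
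\end{enumerate}
\end{theorem}

When we use these as subroutines, we reduce their error probability to a small enough inverse polynomial in $d/\eta$, at logarithmic cost. A subroutine that computes a fixed function can then serve as a quantum oracle for it. We also need the hybrid argument of~\cite{BBBV97}.

\begin{lemma}\label{lem:hybrid}
Consider a $T$-query quantum algorithm whose input is one data point $(x,1)$. There is a probability distribution $\mu$ on $[d]$ such that if two inputs supported on $J\subseteq[d]$ have no correct output in common, then $\mu(J)\ge1/(25T^2)$.
\end{lemma}

\begin{proof}
Let $\mu_j$ be the query probability of coordinate $j$ on input $x=0$, averaged over the $T$ queries and increased if necessary so that $\sum_j\mu_j=1$. On an input supported on $J$, the final state is within $2T\sqrt{\mu(J)}$ of the final state for $x=0$. The two output distributions have total variation distance at least $4/5$, so $4T\sqrt{\mu(J)}\ge4/5$.
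\end{proof}

\subsection{Regression and linear optimization}

Let $g(\theta)=\frac1{2N}\sum_i(y_i-\ip{\theta}{x_i})x_i=-\frac14\nabla L_S(\theta)$. For $\theta\in K$ we have $\|g(\theta)\|_*\le1$. We use the following version of the Frank-Wolfe algorithm~\cite{FW56,Jag13}.

\begin{lemma}\label{lem:FW}
Start with $\theta=0$, and $\lceil\ln(1/\eta)/\eta\rceil$ times replace $\theta$ by $(1-\eta)\theta+\eta a$, where $a$ is an $\eta$-maximizer for $g(\theta)$. The result is a $9\eta$-minimizer.
\end{lemma}

\begin{proof}
Let $\theta^*$ be optimal and $\Delta=L_S(\theta)-L_S(\theta^*)$. A step changes the loss by at most $-4\eta\ip{g(\theta)}{a-\theta}+4\eta^2$. By convexity, $4\ip{g(\theta)}{a-\theta}\ge4\ip{g(\theta)}{\theta^*-\theta}-4\eta\ge\Delta-4\eta$. So the new value of $\Delta$ is at most $(1-\eta)\Delta+8\eta^2$, and initially $\Delta\le1$.
\end{proof}

\begin{lemma}\label{lem:reg2lin}
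Let $v_1,\ldots,v_N$ be admissible rows with mean $v$. Every $\eta^2$-minimizer for the sample set $\{(\eta v_i,1)\}$ is an $\eta$-maximizer for $v$.
\end{lemma}

\begin{proof}
On $K$ the loss is $1-2\eta\ip\theta v$ plus a term in $[0,\eta^2]$. Hence an $\eta^2$-minimizer $\theta$ satisfies $2\eta(\|v\|_*-\ip\theta v)\le2\eta^2$.
\end{proof}

For bounded entries there is a converse, based on a gradient estimator like that of~\cite{HK12}.

\begin{lemma}\label{lem:lin2reg}
Let $K\subseteq B_1^d$. If an $\eta$-maximizer for any $x\in[-1,1]^d$ can be found with $T\ge1$ queries to $x$, then a $36\eta$-minimizer for data with bounded entries can be found with $\Oh(T)$ queries. This holds both quantumly and classically.
\end{lemma}

\begin{proof}
For $\theta\in B_1^d$ and $x\in[-1,1]^d$, one query gives an unbiased estimate of $\ip\theta x$ in $[-1,1]$: return $\mathrm{sign}(\theta_j)x_j$ with probability $|\theta_j|$, and $0$ with the remaining probability.

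In each Frank-Wolfe step, draw $n=O(\log(d/\eta)/\eta^2)$ independent random rows, obtain such an estimate $\hat y_i$ of $\ip\theta{x_i}$ for each, and let $\hat g\in[-1,1]^d$ be the average of the vectors $(y_i-\hat y_i)x_i/2$. By Hoeffding's inequality, $\|\hat g-g(\theta)\|_*\le\|\hat g-g(\theta)\|_\infty\le\eta$ with high probability. A query to $\hat g$ costs $O(n)$ queries to $X$. Run the given algorithm $O(\log(1/\eta))$ times on $\hat g$, estimate $\ip a{\hat g}$ within $\eta/2$ for each output $a$, and keep the best. This is a $2\eta$-maximizer for $\hat g$, hence a $4\eta$-maximizer for $g(\theta)$. With suitable constants a step fails with probability at most $\eta^2/100$. Now apply Lemma~\ref{lem:FW} with $4\eta$ (if $36\eta\ge1$, just output $0$).
\end{proof}

\section{Quantum algorithms}\label{sec:alg}

For a norm $\nu$ on $\R^\ell$, let $K_{P,\nu}\subseteq\R^{P\ell}$ be the unit ball of the norm whose dual is
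\[
\|(x^1,\ldots,x^P)\|_*=\max_s\nu(x^s).
\]
Explicitly, $\|\theta\|=\sum_s\nu^*(\theta^s)$, where $\nu^*$ is the dual of $\nu$. If $\nu\le\|\cdot\|_\infty$, then $K_{P,\nu}\subseteq B_1^d$. Once we know a block $x^s$, we can write down an $a\in K_{P,\nu}$ supported on that block with $\ip ax=\nu(x^s)$.

\subsection{Group Lasso}

Let $\ell\ge2$ be a power of two, let $H$ be the orthogonal Walsh-Hadamard matrix of order $\ell/2$, and let $W=\left(\begin{smallmatrix}0&H\\H&0\end{smallmatrix}\right)$. Let $K_{\rm Had}$ be the unit ball of~\eqref{eq:group} with $P=\ell^2$ groups of size $\ell$ and $M_s=\ell(2I-W)$. Then $d=\ell^3$. Since $W^2=I$, we have $\ell I\preceq M_s\preceq3\ell I$. So this norm is within a factor $\sqrt3$ of the usual choice $M_s=\ell I$.

\begin{theorem}\label{thm:qgroup}
For a group Lasso with $P$ groups of size $\ell$ and all $M_s\succeq\ell I$, we have $Q^\infty_\eps(K)=\Oh(\sqrt P+\ell)$. For $K_{\rm Had}$ the algorithm runs in time $\Oh(d^{1/3})\cdot\mathrm{polylog}(N)$.
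\end{theorem}

\begin{proof}
The matrices $A_s=\sqrt\ell\,M_s^{-1/2}$ are contractions, and $\|x\|_*=\max_s\|A_sx^s\|_2/\sqrt\ell\le\|x\|_\infty$. Given $s$ and $x\in[-1,1]^d$, two queries prepare
\[
\frac1{\sqrt\ell}\sum_j|j\rangle\Big(x^s_j|0\rangle+\sqrt{1-(x^s_j)^2}\,|1\rangle\Big).
\]
Apply a unitary with top-left block $A_s$ to the first register and a new qubit. Both extra qubits are then $0$ with probability $\|A_sx^s\|_2^2/\ell$. By Theorem~\ref{thm:tools}(a) and (c), $\Oh(\sqrt P)$ queries find a block that attains $\|x\|_*$ within $\eta$. Reading it gives the $\eta$-maximizer $a^s=M_s^{-1}x^s/\|M_s^{-1/2}x^s\|_2$ (or $0$ if $x^s=0$). Lemma~\ref{lem:lin2reg} gives the query bound.

For $K_{\rm Had}$ we have $A_s=\beta I+(1-\beta)W$ with $\beta=(1+1/\sqrt3)/2$, so the unitary consists of two rotations and a controlled $W$. The vector $a^s$ is computed by the fast Hadamard transform, since $M_s^{-1}=(2I+W)/(3\ell)$. In Lemma~\ref{lem:lin2reg}, the iterates have $\Oh(\ell)$ nonzero entries and a query to $\hat g$ takes $\Oh(1)\cdot\mathrm{polylog}(N)$ gates.
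\end{proof}

\subsection{A norm built from a Reed-Muller code}\label{sec:RM}

Fix an integer $m\ge2$. Hidden constants may depend on $m$.

\begin{theorem}[\cite{BS21,SSW21,CFK21}]\label{thm:sep}
For all large $k$ there is a partial Boolean function $f$ on $\{0,1\}^k\times\{0,1\}^k$ that has quantum query complexity $O(\log k)$ and public-coin randomized communication complexity $\tilde\Omega(k^{1-1/m})$.
\end{theorem}

Specifically, \cite{BS21,SSW21} give a partial function on $n$ bits with quantum query complexity $O(1)$ and randomized query complexity $\tilde\Omega(n^{1-1/m})$. The function $f$ is its composition with the inner product on $\Theta(\log n)$ bits, and the communication bound is the lifting theorem of~\cite{CFK21}.

Let $p$ be a large prime, $\F=\F_p$, $D=\lfloor p/(10m)\rfloor$, $h=\lfloor D/m\rfloor$, and $k=\lfloor h^m/2\rfloor=\Theta(p^m)$. A \emph{codeword} is a polynomial $q:\F^m\to\F$ of total degree at most $D$. Fix $2k$ points of the grid $\{0,\ldots,h-1\}^m$. The \emph{message} of $q$ is the $2k$-bit string that says at which of these points $q$ is nonzero. Let $w(q)\in[0,1]$ be the probability that the quantum algorithm for $f$ accepts the message. This is defined even if the message is outside the domain of $f$.

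Let $\ell=p^{m+1}$, and index the coordinates of $x\in\R^\ell$ by pairs $(z,c)\in\F^m\times\F$. For independent uniform $z,z'\in\F^m$ and any function $\psi:\F^m\to\F$, put
\[
t_z=\max_{c\ne c'}\big(|x_{z,c}|+|x_{z,c'}|\big),\qquad
\nu_\circ(x)=\E_{z,z'}\max(t_z,t_{z'}),\qquad
\nu_\psi(x)=\E_z|x_{z,\psi(z)}|.
\]
With $\kappa=1/400$, define
\[
\nu(x)=\tfrac12\max\Big\{\nu_\circ(x),\ \max_{\text{codewords }q}(1+\kappa w(q))\,\nu_q(x)\Big\}.
\]
This is an unconditional norm, since it is built from absolute values of coordinates by maxima and positive combinations. Let $K_{\rm RM}=K_{P,\nu}$ with $P=\ell^2$, so again $d=\ell^3$.

The baseline $\nu_\circ$ is noticeably larger than $\nu_q$ unless, for most $z$, the entry $x_{z,q(z)}$ dominates the other entries $x_{z,c}$. This is what will let us find the maximizing codeword.

\begin{lemma}\label{lem:nu}
The norm $\nu$ has the following properties.
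\begin{enumerate}
\item[(a)] $\|x\|_1/\ell\le\nu(x)\le\min\{\|x\|_\infty,\ p\|x\|_1/\ell\}$.
\item[(b)] If $1_q$ is the indicator vector of the graph of a codeword $q$, then $\nu(1_q)=(1+\kappa w(q))/2$.
\item[(c)] If $(1+\kappa)\nu_q(x)>\nu_\circ(x)$, then $q(z)$ is the unique maximizer of $c\mapsto|x_{z,c}|$ for all but a $1/200$ fraction of $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar t=\E_zt_z$. Part (a) follows from $\nu_q\le\bar t\le\nu_\circ\le2\min\{\bar t,\|x\|_\infty\}$ and $\frac2p\sum_c|x_{z,c}|\le t_z\le\sum_c|x_{z,c}|$. For (b), we have $\nu_\circ(1_q)=\nu_q(1_q)=1$, while $\nu_{q'}(1_q)\le D/p\le1/10$ for every other codeword $q'$ by the Schwartz-Zippel lemma.

For (c), scale $x$ so that $\nu_q(x)=1$. Then $\bar t\ge1$. By Jensen's inequality,
\[
1+\kappa>\nu_\circ(x)=\bar t+\tfrac12\E|t_z-t_{z'}|\ge\bar t+\tfrac12\E|t_z-\bar t|.
\]
So the nonnegative quantity $(t_z-|x_{z,q(z)}|)+\frac12|t_z-\bar t|$ has mean less than $\kappa$. If $q(z)$ is not the unique maximizer, then $|x_{z,q(z)}|\le t_z/2$, and the quantity is at least $\frac12(t_z+|t_z-\bar t|)\ge\frac12$. This happens for at most a $2\kappa$ fraction of $z$.
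\end{proof}

We need two standard properties of the code. Call two functions \emph{close} if they differ on at most a $1/100$ fraction of $\F^m$.

\emph{Local testing}~\cite{RS96}. There is a classical test with $O(p^3)$ queries that accepts every codeword, and that rejects with probability at least $0.99$ every function that is not close to a codeword.

\emph{Local correction.} Given $\phi:\F^m\to\F$, choose $O(m\log p)$ uniform directions $r\in\F^m$. For each $z$ and $r$, take a univariate polynomial of degree at most $D$ nearest to $t\mapsto\phi(z+tr)$ on $t\ne0$, and evaluate it at $0$. Let $\mathrm{Corr}(\phi)(z)$ be the most frequent result, with all ties broken in a fixed way. Once the directions are chosen, $\mathrm{Corr}(\phi)$ is a fixed function, and each value costs $\Oh(p)$ evaluations of $\phi$. Suppose $\phi$ is close to a codeword $q$. By Markov's inequality, with probability at least $9/10$ a given line has at most a $1/10$ fraction of errors, and then it yields $q(z)$. By the Chernoff and union bounds, $\mathrm{Corr}(\phi)=q$ \emph{everywhere} with probability at least $0.99$.

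The next lemma is stated so that it serves both normalizations.

\begin{lemma}\label{lem:estimate}
Let $\nu(x)=O(1)$. Suppose we can do the following.
\begin{enumerate}
\item[(i)] Evaluate, with $c_1$ queries, a fixed function $\phi:\F^m\to\F$ such that $\phi(z)$ maximizes $c\mapsto|x_{z,c}|$ for all but a $1/200$ fraction of $z$.
\item[(ii)] Estimate $\nu_\circ(x)$, and $\nu_\psi(x)$ for any given $\psi$, within $O(\eta)$, using $c_2$ queries and $\Oh(p^2)$ evaluations of $\psi$.
\end{enumerate}
Then a bounded-error quantum algorithm estimates $\nu(x)$ within $O(\eta)$ using $\Oh(p^4c_1+c_2)$ queries.
\end{lemma}

\begin{proof}
Let $\phi_1=\mathrm{Corr}(\phi)$ and run the local test on $\phi_1$. If it rejects, output an estimate of $\nu_\circ(x)/2$. Otherwise let $\phi_2=\mathrm{Corr}(\phi_1)$, with fresh directions. Estimate $w(\phi_2)$ by running the algorithm for $f$ on the message of $\phi_2$ a total of $O(1/\eta^2)$ times, and output an estimate of
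\[
\tfrac12\max\{\nu_\circ(x),\ (1+\kappa w(\phi_2))\nu_{\phi_2}(x)\}.
\]
We evaluate $\phi_1$ $O(p^3)$ times for the test and $\phi_2$ $\Oh(p^2)$ times, which takes $\Oh(p^4)$ evaluations of $\phi$.

Except with probability $0.02$, either the test rejects or $\phi_2$ is a codeword. In both cases the quantity being estimated lies between $\nu_\circ(x)/2$ and $\nu(x)$. If these two numbers are equal, we are done. Otherwise let $q$ attain the maximum in the definition of $\nu(x)$. By Lemma~\ref{lem:nu}(c) and (i), $\phi$ is close to $q$. So with probability at least $0.99$ we have $\phi_1=q$. Then the test accepts, $\phi_2=q$, and the quantity being estimated is $\nu(x)$.
\end{proof}

\subsection{Regression over $K_{\rm RM}$}

\begin{theorem}\label{thm:qcube}
$Q^\infty_\eps(K_{\rm RM})=\Oh(p^5\ell)$.
\end{theorem}

\begin{proof}
For a block in $[-1,1]^\ell$, Lemma~\ref{lem:estimate} applies with $c_1=O(p)$ and $c_2=\Oh(p)$: read the $p$ entries belonging to $z$, and estimate the two bounded averages by sampling. By Theorem~\ref{thm:tools}(c) we find a block that is best up to $O(\eta)$ using $\Oh(p^5\sqrt P)$ queries. We read it with $\ell$ queries, and apply Lemma~\ref{lem:lin2reg} with $\eta$ a small multiple of $\eps$.
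\end{proof}

If only the dual norm is bounded, then entries can be as large as $p^m$, and an entry of the gradient is no longer cheap to estimate. We replace the data by a sparse matrix instead.

\begin{theorem}\label{thm:qdual}
$Q^*_\eps(K_{\rm RM})=\Oh(p^7\ell^{3/2})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:FW} it suffices to find, with high probability, an $O(\eta)$-maximizer for $g(\theta)$ that is supported on one block. We may therefore assume that $\theta$ has $\Oh(\ell)$ nonzero entries.

\paragraph{Sparsifying.}
Draw $n=Cp^2\ell\lambda/\eta^2$ independent random rows, where $\lambda=\log(d/\eta)$ and $C$ is a large constant. The norm is unconditional, so $\sum_j|\theta_jX_{ij}|\le1$ for every row $i$. Apply Theorem~\ref{thm:tools}(a) to the averages of the positive and negative parts of $\theta_jX_{ij}$ over the support of $\theta$. With $\Oh(\sqrt\ell)$ queries this gives $\hat y_i\in[-1,1]$ that is within $\eta$ of $\ip\theta{x_i}$ with probability at least $1-\eta$. For all $n$ rows together this costs $\Oh(p^2\ell^{3/2})$.

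By Lemma~\ref{lem:nu}(a), each block of the vector $(y_i-\hat y_i)x_i/(2\ell)$ has $\ell_1$-norm at most $1$. Round each entry $e$ of this vector to $\mathrm{sign}(e)$ with probability $|e|$, and to $0$ otherwise. This defines a matrix $Y\in\{-1,0,1\}^{n\times d}$ with i.i.d.\ rows. We fix the random thresholds for the rounding in advance, so a query to $Y$ costs $O(1)$ queries to $X$.

Let $\hat g$ be $\ell$ times the average row of $Y$. Each $\hat y_i$ has bias at most $3\eta$, so $\|\E\hat g-g(\theta)\|_*\le2\eta$. Let $\pi_j$ be the probability that an entry of column $j$ is nonzero. The $\pi_j$ sum to at most $1$ over each block. By Bernstein's inequality and a union bound, with high probability the average of every column $j$, of both $Y$ and $|Y|$, is within $O(\sqrt{\pi_j\lambda/n}+\lambda/n)$ of its expectation. Over a block these deviations sum to $O(\sqrt{\ell\lambda/n}+\ell\lambda/n)\le\eta/p$. So every block of $Y$ has at most $2n$ nonzero entries, and $\|\hat g-g(\theta)\|_*\le3\eta$ by Lemma~\ref{lem:nu}(a).

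\paragraph{Estimating the norm of a block.}
Fix a block $x=\hat g^s$. Let $n_z$ be the number of nonzero entries of $Y$ in the $p$ columns $(z,\cdot)$ of this block. We verify the hypotheses of Lemma~\ref{lem:estimate}.

For (i), let $u=\lceil400n/p^m\rceil=\Oh(p^3)$. At most a $1/200$ fraction of $z$ have $n_z>u$. Let $\phi(z)=0$ for those $z$, and let $\phi(z)$ be the first maximizer of $|x_{z,c}|$ for the others. Theorem~\ref{thm:tools}(b) computes $\phi(z)$ with $c_1=\Oh(\sqrt{npu})=\Oh(p^3\sqrt\ell)$ queries.

For (ii), put $b_z=\ell n_z/n$. Then $b_z\ge t_z$ and $\bar b:=\E_zb_z=(p/n)\sum_zn_z\le2p$. The nonzero entries have density at most $2/\ell$ in the block, so we can estimate $\bar b$ within $\eta$ using $\Oh(p\sqrt\ell)$ queries. If the estimate is at most $2\eta$, we output $0$, which is accurate because $\nu_\psi(x)\le\nu_\circ(x)\le2\bar b$. Otherwise the density is at least $\eta/(p\ell)$, and $\Oh(\sqrt{p\ell})$ queries give a uniformly random nonzero entry. This samples $z$ with probability proportional to $b_z$. For such $z$ and a uniform $z'$, symmetry gives
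\[
\nu_\circ(x)=2\bar b\cdot\E\frac{\max(t_z,t_{z'})}{b_z+b_{z'}},\qquad\text{and also}\qquad
\nu_\psi(x)=\bar b\cdot\E\frac{|x_{z,\psi(z)}|}{b_z}.
\]
Both ratios lie in $[0,1]$. We compute them within $O(\eta/p)$ by counting the $+1$s and the $-1$s in each of the at most $2p$ relevant columns with relative error $\eta/p$. This takes $\Oh(p^2\sqrt n)=\Oh(p^3\sqrt\ell)$ queries. Averaging $\Oh(p^2)$ samples gives (ii) with $c_2=\Oh(p^5\sqrt\ell)$.

\paragraph{Choosing a block.}
Lemma~\ref{lem:estimate} now estimates $\nu(\hat g^s)$ with $\Oh(p^7\sqrt\ell)$ queries, so $\Oh(p^7\sqrt{P\ell})$ queries find a block that is best up to $O(\eta)$. We list its at most $2n$ nonzero entries using $\Oh(\sqrt{n\ell\cdot n})=\Oh(p^2\ell^{3/2})$ queries. This determines $\hat g^s$, and hence an $O(\eta)$-maximizer for $g(\theta)$.
\end{proof}

\section{Classical query lower bounds}\label{sec:lower}

\subsection{From one block to many}

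The following is an adaptation of the embedding argument in~\cite[Appendix~B]{CW21}. It holds under either normalization.

\begin{lemma}\label{lem:blocks}
Let $Z_0,Z_1$ be nonempty finite sets of $N\times\ell$ matrices with admissible rows. Suppose that the average row has $\nu$-norm at most $\tau$ for matrices in $Z_0$, and at least $\tau+\gamma$ for matrices in $Z_1$. If distinguishing $Z_0$ from $Z_1$ with error $1/3$ needs $b$ randomized queries and $P\ge10$, then finding a $(\gamma/3)^2$-minimizer over $K_{P,\nu}$ needs $\Omega(Pb)$ randomized queries.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:reg2lin}, a $T$-query regression algorithm finds a $\gamma/3$-maximizer $a$ for the average row $v$ of any $P$ such matrices placed side by side. If block $s$ is in $Z_1$ and the others are in $Z_0$, then
\[
\ip av\le\nu^*(a^s)\nu(v^s)+(1-\nu^*(a^s))\tau\le\|v\|_*-(1-\nu^*(a^s))\gamma,
\]
so $\nu^*(a^s)\ge2/3$.

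By Yao's principle there is a distribution on $Z_0\cup Z_1$ under which error $1/3$ requires $b$ queries. Let $\mathcal D_0$ be this distribution conditioned on $Z_0$. Given an input matrix, place it in a uniformly random block $s$, fill the other blocks independently from $\mathcal D_0$, and run the algorithm. Answer $1$ if it attempts more than $10T/P$ queries to block $s$, or if its output has $\nu^*(a^s)>1/2$. On inputs in $Z_1$ we err with probability at most $1/10$. On an input drawn from $\mathcal D_0$, the index $s$ is independent of the run, so we err with probability at most $1/10+1/P$. Hence $10T/P\ge b$.
\end{proof}

\subsection{The three separations}

\begin{theorem}\label{thm:cgroup}
For $\eps_0=10^{-3}$ we have $R^\infty_{\eps_0}(K_{\rm Had})=\Omega(d^{5/6}/\log d)$.
\end{theorem}

\begin{proof}
For a block $x=(u,v)\in\{-1,1\}^\ell$, the squared dual norm is $x^T(2I+W)x/(3\ell)=(2+\Phi)/3$, where $\Phi=u^THv/(\ell/2)$. Distinguishing $|\Phi|\le1/100$ from $\Phi\ge3/5$ is the Forrelation problem, which needs $\Omega(\sqrt\ell/\log\ell)$ randomized queries~\cite{AA18}. The dual norm is below $0.82$ in the first case and above $0.93$ in the second. Apply Lemma~\ref{lem:blocks} with $N=1$ and $\gamma=1/10$.
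\end{proof}

\begin{theorem}\label{thm:cRM}
For $\eps_0=10^{-8}$ we have $R^\infty_{\eps_0}(K_{\rm RM})=\tilde\Omega(\ell^3/p^2)$ and $R^*_{\eps_0}(K_{\rm RM})=\tilde\Omega(\ell^4/p^3)$.
\end{theorem}

\begin{proof}
Let Alice and Bob hold an input $(u,v)$ in the domain of $f$. Alice interpolates the polynomial of degree less than $h$ in each variable that takes the values $u$ on the first $k$ message points and is $0$ on the rest of the grid. Bob does the same with $v$ and the other $k$ message points. The sum $q$ of their polynomials is a codeword with message $(u,v)$, and they can compute any value $q(z)$ with $O(\log p)$ bits of communication. By Theorem~\ref{thm:sep}, deciding $f(u,v)$ with any constant error below $1/2$ needs $\tilde\Omega(p^{m-1})$ values of $q$. By Lemma~\ref{lem:nu}(b), $\nu(1_q)\le\frac12+\frac\kappa{20}$ if $f(u,v)=0$, and $\nu(1_q)\ge\frac12+\frac{9\kappa}{20}$ if $f(u,v)=1$. The gap is $10^{-3}$.

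\paragraph{Bounded entries.}
A query to $1_q$ needs one value of $q$. Apply Lemma~\ref{lem:blocks} with $N=1$ and $b=\tilde\Omega(p^{m-1})=\tilde\Omega(\ell/p^2)$.

\paragraph{Bounded dual norm.}
Consider $N\times\ell$ matrices whose rows have the form $p^me_{(z,c)}$. These rows are admissible by Lemma~\ref{lem:nu}(a). Let $Z_0$ and $Z_1$ consist of the matrices whose average row has norm at most $\frac12+\frac\kappa{20}+10^{-4}$ and at least $\frac12+\frac{9\kappa}{20}-10^{-4}$, respectively. Suppose $b$ queries distinguish them with error $1/3$.

Alice and Bob publicly draw independent uniform $z_1,\ldots,z_N\in\F^m$, and run the distinguisher on the matrix with rows $p^me_{(z_i,q(z_i))}$. For large $N$, its average row is within $10^{-4}$ of $1_q$ in the norm $\nu$ with probability at least $0.99$. A query to position $(z,c)$ of row $i$ is answered by $0$ unless $z=z_i$, in which case we say that the row is \emph{hit}. They need one value of $q$ for each row that is hit.

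Until row $i$ is hit, $z_i$ is uniform over the values of $z$ not yet tried in that row. So while at most half of the values have been tried there, a query hits the row with probability at most $2/p^m$. There are at most $2b/p^m$ rows in which more than half are tried. Hence at most $4b/p^m$ rows are hit in expectation. Stopping when more than $400b/p^m$ rows are hit gives error at most $1/3+0.02$. Therefore $b=\tilde\Omega(p^{2m-1})=\tilde\Omega(\ell^2/p^3)$. Apply Lemma~\ref{lem:blocks} with $\gamma=8\cdot10^{-4}$.
\end{proof}

We have $\ell=d^{1/3}$ and $p=\ell^{1/(m+1)}$, where $m$ is an arbitrarily large constant. Comparing these bounds with Theorems~\ref{thm:qgroup}, \ref{thm:qcube} and~\ref{thm:qdual} gives the three new examples in Table~\ref{tab}.

\section{Classical simulation of quantum regression algorithms}\label{sec:sim}

We now prove part (a) of Definition~\ref{def:exp} for every row of Table~\ref{tab}. In each case it follows from the theorems below by taking $\eta$ to be a sufficiently high constant power of $\eps/\log d$.

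\subsection{Bounded entries: arbitrary norms and polytopes}

In this subsection and the next, let $K\subseteq B_1^d$, $T=Q^\infty_{\eta^2}(K)+1$, and $B=25T^2$. By Lemma~\ref{lem:reg2lin}, running the quantum algorithm on the single data point $(\eta x,1)$ gives an $\eta$-maximizer for $x\in[-1,1]^d$. We draw two conclusions about $K$.

\begin{lemma}\label{lem:dom}
There is a probability distribution $\mu$ on $[d]$ such that for every $\theta\in K$, the entries with $|\theta_j|>B\mu_j$ have total absolute value at most $\eta$.
\end{lemma}

\begin{proof}
Take $\mu$ from Lemma~\ref{lem:hybrid} and let $J=\{j:|\theta_j|>B\mu_j\}$. Since $\|\theta\|_1\le1$, we have $\mu(J)<1/B$. Let $x$ equal $\mathrm{sign}(\theta)$ on $J$ and $0$ elsewhere. If $\ip\theta x>\eta$, then every $\eta$-maximizer $a$ for $x$ has $\ip ax>0$, and every $\eta$-maximizer for $-x$ has $\ip ax<0$. This contradicts Lemma~\ref{lem:hybrid}.
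\end{proof}

\begin{lemma}\label{lem:atoms}
There is a set $A\subseteq K$ with $\log|A|=O(T\log(d/\eta))$ that contains a $2\eta$-maximizer for every $x\in[-1,1]^d$.
\end{lemma}

\begin{proof}
Let $\Gamma\subseteq[-1,1]$ be a set of $O(1/\eta)$ numbers such that every point of $[-1,1]$ is within $\eta/2$ of one of them. It suffices that $A$ contains an $\eta$-maximizer for each $x\in\Gamma^d$.

We count dimensions as in~\cite{FGGS99}. For $x\in\Gamma^d$, the final state $\psi_x$ is a vector-valued polynomial of degree at most $T$ in the indicator variables $[x_j=\gamma]$. So these states span a space of dimension $k\le(1+d|\Gamma|)^T$. Let $\Pi$ be the projector onto it, and apply the algorithm's final measurement to the mixed state $\Pi/k$. Since $\Pi\succeq\psi_x\psi_x^\dagger$, for every $x$ the result is an $\eta$-maximizer for $x$ with probability at least $0.9/k$. Let $A$ consist of $\lceil2kd\ln|\Gamma|\rceil$ independent results. It fails for a given $x$ with probability less than $|\Gamma|^{-d}$, so some choice of $A$ works for all $x$.
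\end{proof}

\begin{theorem}\label{thm:cubic}
For every $K\subseteq B_1^d$ we have $R^\infty_{216\eta}(K)=\Oh(T^3)$. If $K$ is a polytope with $V$ vertices, then $R^\infty_{216\eta}(K)=\Oh(T^2\log V)$.
\end{theorem}

\begin{proof}
Let $A$ be the set of Lemma~\ref{lem:atoms}, or the set of vertices. For $a\in A$, let $a'$ be $a$ with the entries satisfying $|a_j|>B\mu_j$ set to zero. For $x\in[-1,1]^d$ and $j\sim\mu$, the random variable $a'_jx_j/\mu_j$ has mean $\ip{a'}x$, and both its absolute value and its second moment are at most $B$. By Bernstein's inequality, a single sample of $O(B\log(2|A|)/\eta^2)$ coordinates estimates $\ip{a'}x$ within $\eta$ for all $a\in A$ at once. By Lemma~\ref{lem:dom} it estimates every $\ip ax$ within $2\eta$. The $a$ with the largest estimate is a $6\eta$-maximizer. Apply Lemma~\ref{lem:lin2reg}.
\end{proof}

\subsection{Bounded entries: group Lasso and ellipsoids}

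Now let the norm be of the form~\eqref{eq:group}, with groups of arbitrary sizes. Put $C_s=M_s^{-1/2}$. Then $\|x\|_*=\max_s\|C_sx^s\|_2$, and this is at most $1$ on $[-1,1]^d$. We first show that each group has low effective rank.

\begin{lemma}\label{lem:rank}
There are orthogonal projectors $\Pi_s$ of rank $\Oh(T)$, of which at most $B/\eta$ are nonzero, such that $\|(I-\Pi_s)C_sx^s\|_2\le4\sqrt\eta$ for all $s$ and all $x\in[-1,1]^d$.
\end{lemma}

\begin{proof}
Fix a group and drop the index $s$. Choose a maximal orthonormal family $u_1,\ldots,u_r$ with $\|Cu_i\|_1\ge4\sqrt\eta$, and let $\Pi$ project onto its span. Every unit vector $u$ orthogonal to the family has $\ip u{Cx}\le\|Cu\|_1<4\sqrt\eta$ for all $x$ in the cube. This gives the error bound. If $r\ge1$, then $Cu_1\in K$, and Lemma~\ref{lem:dom} shows that the group has $\mu$-measure at least $\eta/B$. This bounds the number of nonzero projectors.

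It remains to bound $r$. The restriction of $a\in A$ to the group is $Cw_a$ for some $w_a$ with $\|w_a\|_2\le1$. For $x$ in the cube and supported on the group, put $v=Cx$. Lemma~\ref{lem:atoms} gives an $a$ with $\ip{w_a}v\ge\|v\|_2-2\eta$, and hence
\[
\big\|v-\|v\|_2w_a\big\|_2^2\le2\|v\|_2\big(\|v\|_2-\ip{w_a}v\big)\le4\eta.
\]
So every vector $\xi$ satisfies $\|C\xi\|_1=\max_x\ip\xi{Cx}\le\max_a|\ip\xi{w_a}|+2\sqrt\eta\,\|\xi\|_2$. Taking $\xi$ to be a standard Gaussian vector in the span of the $u_i$ gives
\[
\E\|C\xi\|_1\le\sqrt{2\ln(2|A|)}+2\sqrt{\eta r}.
\]
On the other hand, by Cauchy-Schwarz,
\[
\E\|C\xi\|_1=\sqrt{\tfrac2\pi}\sum_j\Big(\sum_i(Cu_i)_j^2\Big)^{1/2}\ge\sqrt{\tfrac2{\pi r}}\sum_i\|Cu_i\|_1\ge3\sqrt{\eta r}.
\]
Therefore $r\le2\ln(2|A|)/\eta=\Oh(T)$.
\end{proof}

\begin{theorem}\label{thm:simgroup}
For a group Lasso with $P$ groups, $R^\infty_{288\sqrt\eta}(K)=\Oh(\min\{P,T^2\}\sqrt T+T)$. This is always $\Oh(T^{5/2})$, and it is $\Oh(T)$ for ellipsoids, where $P=1$.
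\end{theorem}

\begin{proof}
Given $x\in[-1,1]^d$, let $v_s=\Pi_sC_sx^s$, and let $r=\Oh(T)$ bound the ranks of the $\Pi_s$. The little Grothendieck theorem (see~\cite[Section~5]{Pis12}) says that if $\|Cx\|_2\le\|x\|_\infty$ for all $x$, then $C^TC\preceq\frac\pi2\mathrm{diag}(\lambda)$ for some probability vector $\lambda$. Apply it to $C_s$. This matrix is symmetric and invertible, so all $\lambda_j$ are positive and $C_s\,\mathrm{diag}(\lambda)^{-1}C_s\preceq2I$. For $j\sim\lambda$, the vector $\Pi_sC_se_j\,x^s_j/\lambda_j$ costs one query, has mean $v_s$, and has covariance at most $2\Pi_s$. If $Z,Z'$ are independent averages of $k$ such vectors, then
\[
\E\|Z-v_s\|_2^2\le\frac{2r}k,\qquad\E\ip Z{Z'}=\|v_s\|_2^2,\qquad\mathrm{Var}\ip Z{Z'}\le\frac4k+\frac{4r}{k^2}.
\]
For each $s$ with $\Pi_s\ne0$, take the median of $O(\log d)$ such inner products with $k=O(1/\eta^2+\sqrt r/\eta)$. With high probability this estimates every $\|v_s\|_2^2$ within $\eta$, and so every $\|v_s\|_2$ within $\sqrt\eta$. The group $s$ with the largest estimate has $\|v_s\|_2\ge\|x\|_*-6\sqrt\eta$.

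For that group, take $k=O(r/\eta)$, so that $\|Z-v_s\|_2\le\sqrt\eta$ with probability at least $0.99$. Output $a=C_sZ/\|Z\|_2\in K$. Since $Z$ lies in the range of $\Pi_s$, we have $\ip ax=\ip Z{v_s}/\|Z\|_2\ge\|v_s\|_2-2\sqrt\eta$. If $Z=0$ or all $\Pi_s$ vanish, output $0$ instead. In all cases we have an $8\sqrt\eta$-maximizer, and Lemma~\ref{lem:lin2reg} applies.
\end{proof}

\subsection{Bounded dual norm}

Here the classical algorithm will simply read a few random data points in full. To bound how many it needs, we use an average-case form of the adversary method~\cite{Amb02}.

\begin{lemma}\label{lem:signs}
For $i\in[n]$, let $\sigma_i\in\{-1,1\}$ and $\pi_i\in[M]$ be independent and uniform. Consider the $M\times n$ table whose $i$th column has $\sigma_i$ in position $\pi_i$ and $0$ elsewhere. If a quantum algorithm makes $T'$ queries to the table and outputs $b\in[-1,1]^n$, then
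\[
\frac1n\sum_i\E[\sigma_ib_i]\le\Big(\frac{8T'}{n\sqrt M}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\psi$ be the current state. Let $\psi^{(i)}$ be the state on the input in which $\sigma_i$ is flipped and $\pi_i$ is resampled. These two inputs are exchangeable, and they differ in at most two cells. Let $\Pi_{t,i}$ project onto queries to cell $(t,i)$, and let $\alpha_i=\E\sum_t\|\Pi_{t,i}\psi\|^2$, so that $\sum_i\alpha_i\le1$. One query changes $\E\,\mathrm{Re}\ip\psi{\psi^{(i)}}$ by at most
\[
4\,\E\big[\|\Pi_{\pi_i,i}\psi\|\cdot\|\Pi_{\pi_i,i}\psi^{(i)}\|\big]\le4\sqrt{\alpha_i}\sqrt{\alpha_i/M},
\]
where we used Cauchy-Schwarz and the independence of $\pi_i$ and $\psi^{(i)}$. So at the end we have $\sum_i\E\|\psi-\psi^{(i)}\|^2\le8T'/\sqrt M$. The expected values of $b_i$ in the two final states differ by at most $2\|\psi-\psi^{(i)}\|$, while the two signs are opposite. Hence $\E[\sigma_ib_i]\le\E\|\psi-\psi^{(i)}\|$, and Cauchy-Schwarz finishes the proof.
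\end{proof}

\begin{theorem}\label{thm:simdual}
Let $T=Q^*_{\eta^2}(K)+1$. For every norm, $R^*_{640\eta}(K)=\Oh(T^3)$. For unconditional norms, $R^*_\eps(K)=\Oh(T^{8/3})$ for some $\eps=O(\sqrt\eta\log(d/\eta))$.
\end{theorem}

\begin{proof}
Each of the two data points $(\pm e_j/\|e_j\|_*,1)$ can be fitted with loss $0$, and their $\eta^2$-minimizers have opposite signs in coordinate $j$. Applying Lemma~\ref{lem:hybrid} to every $j$ gives $d\le25T^2$. Next let
\[
\rho_n=\max_{\|x_1\|_*,\ldots,\|x_n\|_*\le1}\E_\sigma\Big\|\frac1n\sum_i\sigma_ix_i\Big\|_*
\]
be the worst-case Rademacher complexity. The squared loss is $4$-Lipschitz on the relevant range. By symmetrization and contraction (see~\cite{MRT18}), an exact minimizer for $n$ random rows has expected excess loss at most $8\rho_n$. Markov's inequality gives
\begin{equation}\label{eq:erm}
R^*_{80\rho_n}(K)\le n(d+1)=O(nT^2).
\end{equation}
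John's theorem gives $\rho_n\le\sqrt{d/n}$, so the first inequality also shows that $T\le\mathrm{poly}(d/\eta)$. It remains to show that $\rho_n$ is small already for $n=\Oh(T)$, and for $n=\Oh(T^{2/3})$ if the norm is unconditional.

\paragraph{Predicting signs by regression.}
Let $u_1,\ldots,u_n$ have dual norm at most $1$, and let $v=\frac1n\sum_i\sigma_iu_i$. We consider two cases. In the first, the $u_i$ are arbitrary and $M=\Lambda=1$. In the second, the $u_i$ have disjoint supports, $M=n$, and $\Lambda=\lceil\log_2(n/\eta)\rceil+1$.

From the table of Lemma~\ref{lem:signs} we form $n$ rows. In the first case, row $i$ is $\sigma_iu_i$. In the second, row $t$ is $\Lambda^{-1}\sum_{i:\pi_i=t}\sigma_iu_i$, and all rows are admissible except with probability $n/\Lambda!\le\eta$. In both cases the average row is $v/\Lambda$, and each entry depends on at most one cell of the table.

By Lemma~\ref{lem:reg2lin}, $O(T)$ queries give a $\Lambda\eta$-maximizer for $v$ with probability at least $9/10$ when the rows are admissible. Repeat this $O(\log(1/\eta))$ times. For each output $a$, estimate $\ip av=\frac1n\sum_i\sigma_i\ip a{u_i}$ within $\eta$ by reading $\mathrm{poly}(1/\eta)$ random columns of the table, and keep the best $a$. In total this takes $T'=(T+M)\,\mathrm{poly}(1/\eta)$ queries, and it gives a $(\Lambda+2)\eta$-maximizer with probability at least $1-2\eta$. Every $a\in K$ is a $2$-maximizer, so $\E\ip av\ge\E\|v\|_*-(\Lambda+6)\eta$. Lemma~\ref{lem:signs} with $b_i=\ip a{u_i}$ now gives
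\begin{equation}\label{eq:small}
\E\|v\|_*\le(\Lambda+7)\eta\qquad\text{whenever}\qquad n\sqrt M\ge8T'/\eta^2.
\end{equation}
In the first case this condition holds for some $n=\Oh(T)$. So $\rho_n\le8\eta$, and~\eqref{eq:erm} proves the first claim.

\paragraph{Unconditional norms.}
In the second case the condition in~\eqref{eq:small} holds for some $n=\Oh(T^{2/3})$. Put $\beta=(\Lambda+7)\eta=O(\eta\log(d/\eta))$. We pass from disjoint to arbitrary vectors by an argument familiar from Banach lattices.

Let $x_1,\ldots,x_n$ have dual norm at most $1$. Assign each coordinate $j$ to an $i$ that maximizes $|x_{ij}|$, and let $u_i$ be the restriction of $x_i$ to the coordinates assigned to $i$. Then $\|u_i\|_*\le1$. For all signs, the entries of $\sum_i\sigma_iu_i$ have absolute values $\omega_j=\max_i|x_{ij}|$. So~\eqref{eq:small} says that $\|\omega\|_*\le\beta n$.

Let $\lambda=\sqrt{2\ln(2d/\eta)}$. By Hoeffding's inequality, with probability at least $1-\eta$ every $j$ satisfies
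\[
\Big|\sum_i\sigma_ix_{ij}\Big|\le\lambda\Big(\omega_j\sum_i|x_{ij}|\Big)^{1/2}\le\frac\lambda2\Big(\frac{\omega_j}{\sqrt\beta}+\sqrt\beta\sum_i|x_{ij}|\Big).
\]
By monotonicity and the triangle inequality, we then have $\|\sum_i\sigma_ix_i\|_*\le\lambda\sqrt\beta\,n$. Therefore $\rho_n\le\lambda\sqrt\beta+\eta=O(\sqrt\eta\log(d/\eta))$, and~\eqref{eq:erm} proves the second claim.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Future work}

\begin{itemize}
\item One entry of Table~\ref{tab} is not determined. For arbitrary norms and data of bounded dual norm, is the exponent $8/3$, $3$, or in between?
\item Our algorithms for $K_{\rm RM}$ are only shown to be query-efficient, and that norm was designed for the purpose. Can a speedup beyond the power $5/2$ be obtained in running time, or for a norm that is used in statistics?
\item We have not optimized the powers of $1/\eps$, and our simulations compare different accuracies. What is the best relation between $R_\eps(K)$ and $Q_\eps(K)$ when $\eps$ is polynomially small in $d$?
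\end{itemize}

\end{document}
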